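# THE COST OF LINEAR CONGRUENTIAL SCRAMBLING IN THE BLOCK HADAMARD ENSEMBLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The scrambled block Hadamard ensemble is analyzed with a uniformly random permutation, but implemented with a linear congruential permutation (LCP). We study the cost of this substitution when the signal length $N$ and the block size $B$ are powers of two. First, the LCP is not universal. For every power of two $2\le K\le N/B$, there is a complex orthogonal basis with unimodular entries in which $l_1$ recovery of a fixed $K$-sparse signal needs $\Omega(KB/\log^2B)$ samples, whatever the multiplier. A random permutation needs only $\mathcal O((K\log N+B)\log N)$. Second, we find the exact sampling exponent for stable recovery of $B^{\kappa+o(1)}$ random Fourier tones of comparable amplitudes, when $\kappa<1$, $N\ge B^2$ and $\log N=B^{o(1)}$. It exceeds $\kappa$, and equals $\log_2(e/2)\approx0.4427$ for one tone. Third, with a random multiplier and random coefficient signs, $\mathcal O((K+B^2)\log^2N)$ samples suffice on every fixed Fourier support.

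**Index Terms**— Compressed sensing, Hadamard transform, linear congruential permutation, universality, Riesz products

## 1. INTRODUCTION

Compressive imaging calls for sampling operators that are fast to apply and cheap to store. The scrambled block Hadamard ensemble (SBHE) of Gan, Do and Tran [1] was designed for this purpose. It permutes the $N$ pixels, applies a Hadamard transform to each block of $B$ pixels, and keeps $M$ outputs at random. For a uniformly random permutation and a dense sparsifying basis, [1] announced the bound $M=\mathcal O(K\sqrt{N/B}\log^2N)$. Do *et al.* [2] later refined the underlying coherence analysis. Guarantees are also known for random sign modulation [2, 3, 4] and, in specific bases, for Golay modulation [4].

None of these results covers the main scrambler in the experiments of [1]. That scrambler is the *linear congruential permutation* (LCP) $t\mapsto At \bmod N$, which stores a single integer. It performed about as well as an ideally scrambled Fourier ensemble. It is thus natural to ask: *how many extra samples does the LCP cost?* To our knowledge, this question has not been studied.

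In this paper, we show that the worst-case cost over bases with unimodular entries is a factor of $B$, up to logarithms, for $B\le K\le N/B$. This is also the worst-case cost of not scrambling at all. In the Fourier basis with random coefficient signs, the cost is only additive. For random supports and $N\ge B^2$ with $\log N=B^{o(1)}$, we determine the exponent of stable recovery at every sparsity $B^\kappa$ with $\kappa<1$.

Several ingredients are borrowed. The product formula for the spectrum of a Walsh function is classical (see [5]), and random odd dilations are standard in sparse Fourier algorithms [6]. For one fixed scrambled frequency, the cutoff in the sampled energy is an instance of the importance sampling theorem of Chatterjee and Diaconis [7]. Our decoder uses the median-of-means idea [8], and our last theorem follows the random-sign method of [9].

Section 2 fixes the notation and the tools. Section 3 contains the results and their proofs. Section 4 compares the scramblers, and Section 5 concludes.

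## 2. BACKGROUND

Let $N=2^n$ and $B=2^b$ with $1\le b<n$. Logarithms are in base 2, $C$ denotes an absolute constant that may change, and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. The SBHE is

$$\Phi=\mathbf Q_M\mathbf W\mathbf P. \tag{1}$$

The rows of the orthogonal matrix $\mathbf W$ are indexed by a block $0\le j<N/B$ and a pattern $r\in\{0,1\}^b$. Row $(j,r)$ equals $B^{-1/2}(-1)^{\sum r_kt_k}$ at position $jB+t$, where $t=\sum_{k<b}t_k2^k$, and vanishes outside the block. The operator $\mathbf Q_M$ selects rows $(j_i,r_i)$, $1\le i\le M$. Unless stated otherwise, they are drawn uniformly with replacement.

The LCP is $(\mathbf Px)(t)=x(At\bmod N)$ with $A$ odd. A *random multiplier* is uniform among the odd residues and independent of the rows.

An orthogonal basis $\Psi$ of $\mathbb C^N$ is *flat* if all its entries have modulus 1. After normalization, it meets the density condition of [1] with the best possible constant. The main example is the Fourier basis of *tones* $e_f(t)=e(ft/N)$. We say that the $l_1$ optimizer *recovers* $x=\Psi c$ if $c$ is the unique minimizer of $\|c'\|_1$ subject to $\Phi\Psi c'=\Phi x$. For measurement vectors we write $\|y\|_M=\|y\|_2/\sqrt M$.

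Besides the scalar bounds of Chernoff, Cramér and Hoeffding, we use four known facts.

- **F1** ([10]; [11, Thm. 12.20]). Let $U$ have $N$ rows, $U^*U=NI$ and $|U_{kl}|^2\le\mu$. Then $M\ge C\mu K\log N$ random rows allow $l_1$ recovery of a fixed $K$-sparse vector with probability at least $0.995$.
- **F2** [12]. Consider $M$ i.i.d. positive semidefinite $K\times K$ matrices with norm at most $R$ and mean $\succeq aI$. Their average is $\succeq aI/2$, except with probability at most $K\exp(-aM/(8R))$.
- **F3** [12]. Consider $M$ i.i.d. centered vectors in $\mathbb C^K$ whose norm and mean squared norm are at most $R$. For $0<t\le1$, their average has norm at most $t$, except with probability at most $(K+1)\exp(-Mt^2/(3R))$.
- **F4** [13]. Let $c$ have support $T$, and let $U_T$ be injective with pseudoinverse $U_T^\dagger$. If $|\langle U_T^\dagger U_h,\operatorname{sgn}c_T\rangle|<1$ for every column $U_h$ with $h\notin T$, then $l_1$ minimization recovers $c$ from $Uc$.

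## 3. THE SBHE WITH AN LCP SCRAMBLER

An LCP maps tones to tones. Writing $\theta_f=Af/N \bmod 1$ and summing over the binary digits of $t$, we get

$$(\Phi e_f)_i=e(j_iB\theta_f)\,\varphi_{r_i}(\theta_f),\qquad \varphi_r(\theta)=\prod_{k<b}\frac{1+(-1)^{r_k}e(2^k\theta)}{\sqrt2}. \tag{2}$$

The squared entries are therefore Riesz products,

$$X_r(\theta)=|\varphi_r(\theta)|^2=\prod_{k<b}\bigl(1+(-1)^{r_k}\cos 2\pi2^k\theta\bigr)\le B. \tag{3}$$

Let $u_f$ denote the entry (2) in a uniformly random row. The variables $u_f$ are orthonormal, since $\mathbf{WP}$ is orthogonal. We call $f$ and $h$ *aliases* if $f\equiv h\pmod{N/B}$. If they are not aliases, the average of $u_f\bar u_h$ over $j$ alone is zero for every $r$.

### 3.1. Non-Gaussian behavior of $\Phi\Psi$

Let $H$ be the binary entropy function. For $\alpha>0$, define

$$z_\alpha(\theta)=\frac{(1+\cos2\pi\theta)^\alpha+(1-\cos2\pi\theta)^\alpha}{2},\qquad Z_\alpha(\theta)=\prod_{k<b}z_\alpha(2^k\theta),$$

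$$g(\theta)=1-H(\cos^2\pi\theta),\qquad G(\theta)=\sum_{k<b}g(2^k\theta).$$

Two constants will recur:

$$\gamma=\int_0^1g=\log\frac e2=0.44269\ldots,\qquad \beta=-\int_0^1\log z_{1/2}=1-\frac{2\mathfrak G}{\pi\ln2}=0.15873\ldots,$$

where $\mathfrak G$ is Catalan's constant. The first value follows from $\ln(1+\cos\omega)=-\ln2+2\sum_{k\ge1}(-1)^{k+1}\cos(k\omega)/k$. The second follows from $z_{1/2}(\theta)=\cos(\pi\theta-\pi/4)$ on $[0,1/2]$. Finally, put

$$p(\lambda)=\lim_{b\to\infty}\frac1b\log\int_0^12^{\lambda G(\theta)}d\theta,\qquad m(\kappa)=\inf_{\lambda>0}\frac{\kappa+p(\lambda)}{\lambda}. \tag{4}$$

**Proposition 1** *In (b) and (c), let $\theta$ be uniform on the grid $\{f/N\}$, or on its points with $f$ odd.*

*(a) For every $\theta$ and uniform $r$, $\mathbb E_rX_r(\theta)^\alpha=Z_\alpha(\theta)$. For $|s|\le1/2$, $Z_{1+s}(\theta)\le2^{sG(\theta)+Cs^2b}$.*

*(b) For every fixed $r$, $\mathbb E_\theta[X_r(\theta)^\alpha/Z_\alpha(\theta)]=1$.*

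*(c) For each $\varepsilon>0$ there is $\delta>0$ such that, for large $B$, with probability at least $1-B^{-\delta}$, both $|G(\theta)-\gamma b|\le\varepsilon b$ and $Z_{1/2}(\theta)\le B^{-\beta+\varepsilon}$.*

*(d) The limit in (4) exists, $m(0)=\gamma$, and $m(\kappa)\ge\kappa+(1-\kappa)\gamma$ for $0\le\kappa\le1$. The maximum of $G/b$ over $K=B^{\kappa+o(1)}$ independent uniform grid points tends to $m(\kappa)$ in probability.*

*Proof.* (a) The factors in (3) are independent, which gives the identity. The function $\alpha\mapsto\log z_\alpha(\theta)$ vanishes at $\alpha=1$, where its derivative is $g(\theta)$. Its second derivative is uniformly bounded on $[1/2,3/2]$, because $z_\alpha\ge1/2$ and $x^\alpha\ln^lx$ is bounded on $(0,2]$ for $l=1,2$. Taylor's formula gives the inequality.

(b) The function $z_\alpha$ has period $1/2$. Hence the shift $\theta\mapsto\theta+1/2$ changes only the factor $k=0$ of $X_r^\alpha/Z_\alpha$, and the two values of this factor average to 1. The remaining factors depend on $2\theta$, which is uniform on a grid of the same type and half the size. Since $b<n$, we can repeat this step $b$ times.

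(c) Let $F$ be $g$ or $\log z_{1/2}$. Both are Lipschitz and 1-periodic. Truncating $\theta$ after $L$ binary digits therefore changes $\sum_{k<L}F(2^k\theta)$ by $\mathcal O(1)$. The first $b$ digits of $\theta$ are independent fair bits, as they are under Lebesgue measure. Grouping them into strings of length $L$ gives

$$\sum_{k<b}F(2^k\theta)=\sum_{l=1}^{\lfloor b/L\rfloor}Y_l+\mathcal O(b/L+L), \tag{5}$$

where the $Y_l$ are i.i.d., $|Y_l|\le CL$ and $\mathbb EY_l=L\int F+\mathcal O(1)$. Fix $L$ large and apply Hoeffding's inequality.

(d) Take $F=g$ and $p_L(\lambda)=L^{-1}\log\mathbb E2^{\lambda Y_1}$. By (5), the upper and lower limits in (4) lie within $C\lambda/L$ of $p_L(\lambda)$ for every $L$. So $p$ exists, and the function $m_L$ defined from $p_L$ satisfies $|m_L-m|\le C/L$. Since $m_L(0)=\mathbb EY_1/L$, we get $m(0)=\gamma$.

Jensen's inequality gives $p(\lambda)\ge\gamma\lambda$. Since $G\ge b-C$ on $[0,1/B]$, also $p(\lambda)\ge\lambda-1$. Combining these with weights $1-\kappa$ and $\kappa$ proves the lower bound on $m$.

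For $\kappa=0$, the last claim follows from (c) and a union bound. Let $\kappa>0$, and put $I(a)=\sup_{\lambda\ge0}(\lambda a-p_L(\lambda))$. If $a>m_L(\kappa)$, then $I(a)>\kappa$, and Chernoff's bound gives $K\,\mathbb P\{\sum Y_l\ge ab\}\to0$.

The function $I$ is convex and nondecreasing, vanishes at $\mathbb EY_1/L$, and is at most $\kappa$ at $m_L(\kappa)$. Thus $a<m_L(\kappa)$ implies $I(a)<\kappa$, and Cramér's theorem gives $K\,\mathbb P\{\sum Y_l\ge ab\}\to\infty$. Use (5) and let $L\to\infty$. ∎

Note that a typical Fourier column has mean square 1 but mean modulus at most $B^{-\beta+\varepsilon}$. Its energy lies on a vanishing fraction of the rows, in contrast with the Gaussian behavior described in [1] for the ideal scrambler.

### 3.2. Loss of universality

For any permutation and any flat basis, the entries of $\mathbf{WP}\Psi$ have modulus at most $\sqrt B$. By F1, $M\ge CKB\log N$ always suffices, even without scrambling. The LCP improves this worst-case bound by at most logarithmic factors.

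**Theorem 1** *Let $K$ be a power of two with $2\le K\le N/B$, and let $f_0\in\mathbb Z_N$. There is a flat basis $\Psi$, independent of $A$, in which $x=e_{f_0}$ is $K$-sparse and the following hold.*

*(i) If $f_0=N/2$, then for every multiplier the $l_1$ optimizer recovers $x$ with probability at most $CM\log^2B/(KB)$.*

*(ii) If $f_0$ is odd, $A$ is random and $M\le KB^{\beta-\varepsilon}$ for a fixed $\varepsilon>0$, the probability of recovery tends to 0 as $B\to\infty$. This holds for any choice of rows independent of $A$.*

*(iii) If the LCP is replaced by a uniformly random permutation, any fixed signal that is $K$-sparse in $\Psi$ is recovered with probability at least $0.99$ once $M\ge C(K\log N+B)\log N$.*

The proof explains the few large measurements by windowed tones, which are cheap in $l_1$. For $v=\sum_f\hat v(f)e_f$, let $\|v\|_{\mathcal A}=\sum_f|\hat v(f)|$. This norm is invariant under every LCP, and $\|v\|_{\mathcal A}\le\|v\|_2$ by Cauchy–Schwarz.

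**Lemma 1** *Let $\theta$ be real. If $v(t)=e(\theta t)$ on a set $J$ of blocks and $v=0$ elsewhere, then $\|v\|_{\mathcal A}\le Cb\sqrt{|J|}$.*

*Proof.* We have $\hat v(f)=N^{-1}D(\theta-f/N)S(f)$, where $D(\omega)=\sum_{t<B}e(t\omega)$ and $S(f)=\sum_{j\in J}e(jB(\theta-f/N))$. The function $S$ has period $N/B$ and mean square $|J|$. Also $|D(\omega)|\le\min(B,1/|\sin\pi\omega|)$, so $\sum_{k<B}|D(\omega+k/B)|\le CBb$. Sum first over each alias class, and then apply Cauchy–Schwarz to $S$. ∎

*Proof of Theorem 1.* Let $\Gamma\subset\mathbb Z_N$ be the subgroup of order $K$, and let $\chi(t)=e(t^2/(2K))$. This chirp has period $K$, and its periodic autocorrelation vanishes at all nonzero shifts. Its $K$ Fourier coefficients therefore have modulus $K^{-1/2}$.

Form $\Psi$ from the Fourier basis by replacing $e_f$ with $\chi e_f$ for $f\in\Gamma\cup(f_0+\Gamma)$. Multiplication by $\chi$ is unitary and preserves the span of each coset of tones, so $\Psi$ is a flat basis. Expanding $\bar\chi$ in $x=\chi e_{f_0}\bar\chi$ shows that $x$ is $K$-sparse, with $l_1$ norm $\sqrt K$. At most $2K$ columns were changed, so any $v=\Psi c$ satisfies

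$$\|c\|_1\le\|v\|_{\mathcal A}+\sqrt{2K/N}\,\|v\|_2. \tag{6}$$

Let $y=\Phi x$ and $\nu=\sum_i\min(1,|y_i|^2)$. Let $J$ be the set of blocks containing a sampled row with $|y_i|>1$. Define $v_1$ to equal $\mathbf Px$ on these blocks and zero elsewhere. Define $v_2=\sum y_iw_i$, where $w_i$ runs over the distinct sampled rows of $\mathbf W$ in the other blocks.

The rows of $\mathbf W$ are orthonormal, so $x'=\mathbf P^{-1}(v_1+v_2)$ satisfies $\Phi x'=y$. Moreover, $|J|+\|v_2\|_2^2\le\nu$, and hence $\|x'\|_2^2\le B\nu$. By Lemma 1, (6) and $KB\le N$, the coefficients of $x'$ have $l_1$ norm at most $Cb\sqrt\nu$. Recovery of $x$ thus requires

$$\nu\ge K/(Cb^2). \tag{7}$$

(i) Here $\theta_{f_0}=1/2$ for every odd $A$. By (3), $X_r(1/2)$ equals $B$ for one pattern and zero for all others. So $\mathbb E\nu=M/B$, and Markov's inequality applies to (7).

(ii) Here $\theta=\theta_{f_0}$ is uniform on the odd grid points, and $\nu\le\sum_iX_{r_i}(\theta)^{1/2}$. Proposition 1(b) gives $\mathbb E[\nu/Z_{1/2}(\theta)]\le M$. By Markov's inequality and Proposition 1(c), $\nu\le MB^{-\beta+\varepsilon/2}\le KB^{-\varepsilon/2}$ with probability tending to 1. This violates (7) for large $B$.

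(iii) Every column of $\Psi$ has a mean of modulus at most $K^{-1/2}$. Every entry of $\mathbf{WP}\Psi$ equals $B^{-1/2}(S_1\pm S_2)$, where each $S_l$ sums $B/2$ entries of one column sampled without replacement. Hoeffding's inequality [14] and a union bound show that, with probability at least $0.995$, all entries have modulus at most $\sqrt{B/K}+C\sqrt{\log N}$. Apply F1. ∎

Note that (i) uses the signal $(-1)^t$, which every LCP fixes. Part (ii) shows that a polynomial loss also occurs for signals that the LCP does move, and that variable-density sampling cannot remove it.

### 3.3. Sharp threshold for stable recovery of few tones

We now turn to the Fourier basis. We observe $y=\Phi\sum_{f\in T}c_fe_f+\eta$, where $|T|=K$ and $\eta$ is arbitrary noise.

**Theorem 2** *Let $B\to\infty$ with $N\ge B^2$, $\log N=B^{o(1)}$ and $K=B^{\kappa+o(1)}$, where $0\le\kappa<1$. Let $T$ be uniformly random and $A$ arbitrary but fixed. If $\kappa=0$, one may instead take any fixed set $T$ of odd frequencies and a random $A$. For each $\varepsilon>0$ there is $\delta>0$ such that the following hold.*

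*(i) If $M\ge B^{m(\kappa)+\varepsilon}$, there is a decoder with the following property. For any coefficients with $1\le|c_f|\le B^\delta$ chosen independently of the rows, with probability tending to 1, it finds $T$ and achieves $\|\hat c-c\|_2\le2\|\eta\|_M$ for all $\eta$ with $\|\eta\|_M\le1/50$.*

*(ii) If $M\le B^{m(\kappa)-\varepsilon}$, then with probability tending to 1, some $f\in T$ has $\|\Phi e_f\|_M\le B^{-\delta}$.*

*(iii) Let $M\le B^{\gamma-\varepsilon}$ with $B$ large. For every multiplier, every choice of rows and all weights $q_i\ge0$ with $\sum q_i=1$, all but a fraction $B^{-\delta}$ of the $N$ tones satisfy $\sum_iq_i|(\Phi e_f)_i|^2\le B^{-\delta}$.*

In case (ii), noise of size $B^{-\delta}$ erases a tone of unit amplitude, so no decoder can determine its sign. The threshold is therefore $B^{m(\kappa)+o(1)}$. By Proposition 1(d), it is at least $K(B/K)^{\gamma}B^{-o(1)}$.

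*Proof.* Write $m=m(\kappa)$. Since $K^2/N\to0$, a random $T$ may be replaced by $K$ independent uniform draws. In both models, Proposition 1(c) and (d) give

$$\max_{f\in T}G(\theta_f)=(m+o(1))b\quad\text{in probability}. \tag{8}$$

*Proof of (ii) and (iii).* Let $\mathcal E(\theta)=\sum_iq_iX_{r_i}(\theta)$. For $0<s\le1/2$,

$$\mathcal E^{1-s}\le\sum_iq_i^{1-s}X_{r_i}^{1-s},\qquad\sum_iq_i^{1-s}\le M^s.$$

For (ii), take $q_i=1/M$ and use (8) to pick $f\in T$ with $G(\theta_f)\ge(m-\varepsilon/2)b$. Averaging over the rows with Proposition 1(a) gives

$$\mathbb E\,\mathcal E(\theta_f)^{1-s}\le M^sZ_{1-s}(\theta_f)\le B^{-s\varepsilon/2+Cs^2}.$$

Choose $s$ small and apply Markov's inequality.

For (iii), average over the grid instead. Proposition 1(b) gives $\mathbb E_\theta[\mathcal E^{1-s}/Z_{1-s}]\le M^s$. By Proposition 1(a), the expectation of $\mathcal E^{1-s}$ on the event $G\ge(\gamma-\varepsilon/2)b$ is then at most $B^{-s\varepsilon/2+Cs^2}$. Markov's inequality and Proposition 1(c) finish the argument.

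*Proof of (i).* Put $\Lambda=B^{m+\varepsilon/2}$. Call a frequency $h$ *admissible* if $G(\theta_h)\le(m+\varepsilon/4)b$. For such $h$, Proposition 1(a) gives

$$\mathbb E\bigl[|u_h|^2\mathbf 1\{|u_h|^2>\Lambda\}\bigr]\le\Lambda^{-s}Z_{1+s}(\theta_h)\le B^{-4\delta}, \tag{9}$$

for suitably small $s>0$ and $0<\delta\le\varepsilon/10$. Let $\ell(r)=\sum_{f\in T}X_r(\theta_f)$.

*Step 1: properties of the support.* With probability tending to 1:

1. Every $f\in T$ is admissible.
2. Every alias class contains at most $\Delta=B^{o(1)}$ elements of $T$.
3. For every $h$, $V_h:=\mathbb E_r[\min(X_r(\theta_h),\Lambda)\,\ell(r)]\le\Lambda B^{o(1)}$.

The first property follows from (8). If $\kappa=0$, the others hold because $\Delta\le K$ and $V_h\le\Lambda K$.

For independent draws, each class count is binomial with mean $KB/N\le1$. Also, $V_h$ is a sum of $K$ independent variables in $[0,\Lambda]$. Each has mean at most 1, by Proposition 1(b) with $\alpha=1$, and $K\le\Lambda$ because $m>\kappa$. Chernoff's bound and a union bound give $\Delta\le C\log N$ and $V_h\le C\Lambda\log N$ for all $h$. We condition on $T$, $A$ and $c$ from now on.

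*Step 2: finding the support.* For admissible $h$ and a random row, put

$$v_h=u_h\mathbf 1\{|u_h|^2\le\Lambda\},\qquad \xi_h=\bar v_h\sum_{f\in T}c_fu_f.$$

Without the truncation, the mean of $\xi_h$ would be $c_h$, where $c_h=0$ for $h\notin T$. The truncation depends only on $r$, so only aliases of $h$ contribute to the bias. By Cauchy–Schwarz, orthonormality and (9),

$$|\mathbb E\xi_h-c_h|\le B^{-2\delta}\sqrt\Delta\,B^\delta=o(1).$$

For fixed $r$, distinct alias classes are orthogonal in $j$. Hence $\mathbb E_j|\sum c_fu_f|^2\le\Delta B^{2\delta}\ell(r)$, and

$$\mathbb E|\xi_h|^2\le\Delta B^{2\delta}V_h\le\Lambda B^{\varepsilon/5+o(1)}.$$

Split the rows into $\lceil C\log N\rceil$ groups of equal size, discarding the remainder. Each group has at least $\Lambda B^{\varepsilon/2-o(1)}$ rows. Call a group *good for $h$* if its average of $\xi_h$ is within $1/10$ of $c_h$ and its average of $|v_h|^2$ is at most 16. By Chebyshev's and Markov's inequalities, this has probability at least $15/16-o(1)$. By Hoeffding's inequality and a union bound, with probability tending to 1, at least $3/4$ of the groups are good for each admissible $h$.

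The groups contain at least $M/2$ rows. So for any $\eta$, its root mean square is at most $4\|\eta\|_M$ on at least $7/8$ of the groups. On at least $5/8$ of the groups, the average of $\bar v_hy$ therefore differs from $c_h$ by at most $1/10+16/50<1/2$.

The decoder selects those admissible $h$ for which this average has modulus above $1/2$ in a majority of the groups. It selects exactly $T$.

*Step 3: finding the coefficients.* Let $u=(u_f)_{f\in T}$, so that $\mathbb Euu^*=I$ and $\|u\|_2^2=\ell(r)$. Put $R=\Lambda B^{\varepsilon/4}$. The matrix $\mathbb E[uu^*\mathbf 1\{\ell>R\}]$ is positive semidefinite and block diagonal over the alias classes. By (9), its diagonal entry at $f$ is at most $B^{-4\delta}+V_f/R$. Every block thus has trace $o(1)$, and $\mathbb E[uu^*\mathbf 1\{\ell\le R\}]\succeq I/2$.

By F2, the sample average of $uu^*$ is $\succeq I/4$ with probability tending to 1. Least squares on $T$ then has error at most $2\|\eta\|_M$. ∎

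### 3.4. Performance of the $l_1$ optimizer in the Fourier basis

Since $\gamma<0.45$, the next result shows that the $l_1$ optimizer does not reach the threshold of Theorem 2, even without noise.

**Proposition 2** *Let $N\ge B^2$, let $f$ be odd and let $A$ be random. If $M\le B^{0.45}$, the probability that the $l_1$ optimizer recovers the single tone $e_f$ in the Fourier basis tends to 0 as $B\to\infty$.*

*Proof.* We first show that every pattern $r$ has a frequency $\theta^*$ with $X_r(\theta^*)\ge\frac12(3/2)^b$. (For the Thue–Morse pattern, this growth rate goes back to Gelfond [15].)

Adding $2^{-k-1}$ to $\theta$ changes the sign of the $k$th cosine in (3) and preserves the later ones. Working down from $k=b-1$, we find $\theta^*$ with $X_r(\theta^*)=\prod_k(1+a_k)$, where $a_k=|\cos2\pi2^k\theta^*|$. Put $s_k=|\sin2\pi2^k\theta^*|$, so that $s_{k+1}=2s_ka_k$. Then

$$2(1+a_k)(\sqrt3+s_k)-3(\sqrt3+s_{k+1})=(2a_k-1)(\sqrt3-2s_k)\ge0.$$

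The product telescopes to $X_r(\theta^*)\ge(3/2)^b\sqrt3/(\sqrt3+1)$, as required.

Since $M^2B/N\to0$, the sampled rows lie in distinct blocks with probability tending to 1. Let $y=\Phi e_f$. On block $j_i$, place the windowed tone of frequency $\theta^*(r_i)$, scaled to produce the measurement $y_i$. Apply $\mathbf P^{-1}$ to the sum of these signals. By Lemma 1, the result $x'$ satisfies $\Phi x'=y$ and

$$\|x'\|_{\mathcal A}\le Cb\,(2/3)^{b/2}\sum_i|y_i|.$$

Given $A$, the last sum has mean $MZ_{1/2}(\theta_f)$. Since $\beta+\frac12\log\frac32=0.4512\ldots>0.45$, Proposition 1(c) and Markov's inequality show that $\|x'\|_{\mathcal A}\to0$ in probability. But $\|e_f\|_{\mathcal A}=1$. ∎

When there are many tones, their Riesz products even each other out and the polynomial loss disappears.

**Theorem 3** *Let $x=\sum_{f\in T}\sigma_fc_fe_f$, where $|T|=K$, the $c_f$ are fixed and nonzero, and the $\sigma_f$ are independent uniform signs. The $l_1$ optimizer in the Fourier basis recovers $x$ with probability at least $0.99$ in each of the following cases:*

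*(i) $T$ is fixed but arbitrary, $A$ is random, and $M\ge C(K+B^2)\log^2N$;*

*(ii) $T$ is uniformly random, $A$ is fixed but arbitrary, and $M\ge C(K+B\log N)\log^2N$.*

*Proof.* Let $\ell(r)=\sum_{f\in T}X_r(\theta_f)$ and $R=\max(B,\max_r\ell(r))$. We first bound $R$.

The trigonometric polynomial $X_r$ is nonnegative, with mean 1 and degree below $B$. Its coefficients thus have modulus at most 1, and

$$\max_r\ell(r)\le K+\sum_{0<|d|<B}|S(Ad)|,\qquad S(a)=\sum_{f\in T}e(fa/N).$$

There are $B/2^k$ values of $d$ that are odd multiples of $2^k$. In case (i), each corresponding $Ad$ is uniform on $N/2^{k+1}$ residues. Since $\sum_a|S(a)|^2=NK$, we get $\mathbb E|S(Ad)|^2\le2^{k+1}K$. Summing over $k$ gives $\mathbb E\max_r\ell(r)\le K+5B\sqrt K$. Hence $R\le C(K+B^2)$ with probability at least $0.995$.

In case (ii), $\ell(r)$ sums $K$ values in $[0,B]$ with mean 1, sampled without replacement. Chernoff's bound remains valid in this setting [14]. With a union bound over $r$, it gives $R\le C(K+B\log N)$ with probability at least $0.995$.

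Now condition on $A$ and $T$ for which $M\ge CR\log^2N$, and let $U$ have columns $\Phi e_f/\sqrt M$. By F2, $U_T^*U_T\succeq I/2$ with probability at least $0.999$.

For $h\notin T$, the vector $U_T^*U_h$ is an average of i.i.d. copies of $(\bar u_fu_h)_{f\in T}$. These are centered, with norm at most $\sqrt{RB}\le R$ and mean squared norm at most $R$. Fix a small constant $\rho>0$ and take $C$ large. By F3, with probability at least $0.998$ we have both the preceding event and

$$\|U_T^\dagger U_h\|_2\le2\|U_T^*U_h\|_2\le\rho/\sqrt{\log N}\qquad\text{for all }h\notin T.$$

Hoeffding's inequality over the signs and a union bound over $h$ then verify F4 with probability at least $0.999$. ∎

## 4. COMPARISON OF THE SCRAMBLERS

Table 1 collects the bounds, each under the hypotheses of the result cited. For the ideal scrambler in the Fourier basis, the constant tone is excluded from the dictionary. The argument for Theorem 1(iii) bounds the entries of all other columns by $C\sqrt{\log N}$, so the standard exact and stable recovery results [11, Ch. 12] apply.

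**Table 1.** Number of samples, omitting powers of $\log N$.

| Setting | Ideal scrambler (sufficient) | LCP |
|---|---|---|
| Basis of Theorem 1, $x=(-1)^t$, $l_1$ | $K+B$ | $KB$ |
| Basis of Theorem 1, odd tone, $l_1$ | $K+B$ | at least $KB^{0.158}$ |
| One odd tone, stable decoding (Theorem 2) | $1$ | $B^{\log(e/2)+o(1)}$ |
| One odd tone, $l_1$ (Proposition 2) | $1$ | at least $B^{0.45}$ |
| $B^\kappa$ random tones, $\kappa<1$, stable decoding (Theorem 2) | $B^\kappa$ | $B^{m(\kappa)+o(1)}$ |
| $K\ge B$ random tones or $K\ge B^2$ fixed tones, random signs, $l_1$ (Theorem 3) | $K$ | $K$ |

The second practical scrambler of [1] permutes the image rows and reverses some of them. Suppose that the raster scan follows these rows and that $B$ divides their length. Reversing a Walsh function changes at most its sign, so $\mathbf{WP}$ and $\mathbf W$ have the same rows up to order and sign. This scrambler is then equivalent to $A=1$, and every result stated above for an arbitrary multiplier applies to it.

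## 5. CONCLUSIONS

We have measured the cost of replacing the ideal scrambler of the SBHE by an LCP. In the worst flat basis, the LCP saves at most logarithmic factors over no scrambling. For random Fourier supports, under the hypotheses of Theorems 2 and 3, it causes a polynomial loss with an exactly determined exponent when $K=B^\kappa$ and $\kappa<1$. The loss is at most polylogarithmic once $K\ge B$.

These results concern growth in $B$ and do not treat wavelets, so they do not conflict with the experiments of [1] at $B=32$. We do not claim that the exponents in Theorem 1(ii) and Proposition 2 are sharp. The exact cost for the worst fixed Fourier support with $B^{o(1)}<K<B^2$ also remains open.
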